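# A Pass–Sample Lower Bound for Eigenvector Computation in Small Memory with Application to Variance-Reduced Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a lower bound for computing the leading eigenvector of the covariance matrix of $n$ unit vectors in $\mathbb R^d$. It applies to every algorithm that keeps at most $d^{2-\delta}$ bits, is given no initial vector, and reads the data in two ways: $P$ uninterrupted passes in a fixed order, and $Q$ uniformly sampled rows, returned without their indices. Let the eigengap be $\Delta\le d^{-8}$, let $n\ge d^3/\Delta$ be a multiple of $d(d-1)$, and let $P$ be at most a small power of $d$. On data with top eigenvalue $\lambda_1\asymp1/d$, we show that $(P+\log d)^3Q=\Omega(\lambda_1\log^4d/\Delta^2)$. Up to logarithmic factors, this is the trade-off that accelerated shift-and-invert attains in real arithmetic. In this model, the inner loops of a variance-reduced method with polylogarithmically many passes cannot have sample complexity linear in $1/\Delta$. This answers a question of Chen, Xu and Li in the negative. The bound holds even when the samples cover the data set polynomially many times.

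**Keywords:** Sample complexity, principal component analysis, variance reduction, memory lower bounds

## 1. Introduction

Let $a_1,\dots,a_n\in\mathbb R^d$ be unit vectors and let $A_n=\frac1n\sum_ia_ia_i^\top$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for its eigenvalues, $u_1$ for its leading eigenvector, and $\Delta_1=\lambda_1-\lambda_2$ for its eigengap. We study the cost of finding a unit vector $w$ with

$$1-(w^\top u_1)^2\le 1/2,\qquad\text{given that }\Delta_1\ge\Delta.\tag{1}$$

Variance-reduced eigensolvers store a few vectors and alternate between two loops. The outer loop computes a full gradient by a pass over the data, and the inner loop works with randomly sampled rows. Chen, Xu and Li (2022) analyze such a method, the inexact Riemannian stochastic recursive gradient algorithm (iRSRG). Its inner loop uses $O(\Delta^{-3})$ samples in general and $O(\Delta^{-2})$ samples in dimension two. They leave open how to make this linear in $1/\Delta$, a question that they trace to Shamir (2015).

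An oracle lower bound for individual gradients cannot settle the question. A single gradient $a_ia_i^\top w$ generally reveals $a_i$ up to sign, and an algorithm that can store a $d\times d$ matrix needs only one pass. A lower bound must therefore restrict either the form of the updates or the memory. We restrict the memory.

*If an algorithm may compute anything but cannot store the covariance matrix, how many sampled rows does it need in addition to $P$ passes?*

The difficulty is that the samples may jointly contain far more information than one pass can carry in memory. We cannot afford to reveal all of them in the analysis. They also mix all parts of the data set, which defeats the usual reduction from passes to a few rounds of communication. Our proof converts short runs of samples into weak linear measurements. It reveals a full noisy copy of the matrix for one inner loop, bounds the progress made, and discards that copy before the next loop.

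The **contributions** are as follows.

1. We bound the progress of two-party protocols that combine arbitrary messages with adaptive noisy linear measurements of a spiked Gaussian matrix (Theorem 1).
2. We deduce the trade-off $(P+\log d)^3Q=\Omega(\lambda_1\log^4d/\Delta^2)$, under the restrictions stated in the abstract (Theorem 3 and Corollary 4).
3. In the same model, the total number of row accesses is $\Omega(n^{3/4}\lambda_1^{1/4}\Delta^{-1/2}\log d)$ when $n$ is below $\lambda_1/\Delta^2$ by a factor between a large constant and a small power of $d$. This excludes the rate $(n+\Delta^{-2+a})\,\mathrm{polylog}$ for every $a>0$.

**Organization.** Section 2 discusses earlier work. Section 3 states the bound for protocols, Section 4 applies it to variance-reduced algorithms, and Section 5 concludes. All proofs are in the appendices.

## 2. Related Works

VR-PCA (Shamir, 2015) uses $O(\Delta^{-2})$ samples per outer loop from a warm start. Garber et al. (2016) combine shift-and-invert with accelerated variance reduction; see also Allen-Zhu and Li (2016). As tabulated by Jin et al. (2025), that method has a parameter $\alpha$ and uses $\widetilde O(\sqrt{\alpha/g})$ full products and $\widetilde O(\mathrm{sr}/\sqrt{\alpha^3g})$ samples. Here $g=\Delta/\lambda_1$, and $\mathrm{sr}=1/\lambda_1$ for unit rows. Thus $P^3Q=\widetilde O(\lambda_1/\Delta^2)$. Jin et al. improve this to $P^4Q=\widetilde O(\lambda_1/\Delta^2)$ when $Q$ counts distinct rows that can be revisited at no cost.

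Simchowitz et al. (2018) prove that $\Omega(\log d/\sqrt g)$ exact matrix–vector products are necessary. We take from them the use of a spiked Wigner matrix near its threshold. Kacham and Woodruff (2023) bound the number of rounds of general linear measurements needed to recover a spike. Zhou and Gu (2019) obtain $n^{3/4}$ lower bounds for linear-span methods on general sums of nonconvex functions.

Memory lower bounds are known for one-pass PCA (Price and Xun, 2024), tensor PCA (Dudeja and Hsu, 2024), and sparse planted structures (Garg et al., 2026). Arjevani (2017) and Arjevani et al. (2020) study finite sums whose components are sampled without their indices. Like them, we use data with many repeated components. We know of no published memory lower bound for (1) that allows passes and repeated sampling together.

Two tools in the proof come from elsewhere. Barnes et al. (2020) show that the Fisher information of a transcript adds over the players, and bound it by the message length. The use of a weak Gaussian observation to reduce a conditional covariance comes from Eldan (2020); see also El Alaoui and Montanari (2022). Table 1 compares the rates.

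**Table 1:** Passes $P$ and samples $Q$ for constant accuracy and unit rows, up to logarithmic factors. The entries for VR-PCA and iRSRG suppress the dependence on the initial angle.

| Reference | Type | Rate |
|---|---|---|
| VR-PCA (Shamir, 2015) | upper | $P=1,\ Q=\Delta^{-2}$ |
| iRSRG (Chen et al., 2022) | upper | $P=1,\ Q=\Delta^{-3}$ |
| Garber et al. (2016) | upper | $P^3Q=\lambda_1/\Delta^2$ |
| Jin et al. (2025), free revisits | upper | $P^4Q=\lambda_1/\Delta^2$ |
| Corollary 4, in its model and range | lower | $P^3Q\ge\lambda_1/\Delta^2$ |

## 3. Noisy Measurement Protocols for Eigenvector Computation

### 3.1. Notations and notions

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\lesssim$ hides an absolute constant. The space of symmetric $d\times d$ matrices carries the inner product $\langle X,X'\rangle_*=\frac d2\operatorname{tr}(XX')$, with norm $|\cdot|_*$. A *GOE matrix* is a standard Gaussian vector in this space. Its off-diagonal entries have variance $1/d$.

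Let $u$ be uniform on the unit sphere. A random matrix has *strength* $y\ge0$ if it equals $y\,uu^\top+\sqrt y\,Z$, where $Z$ is a GOE matrix independent of $u$. Strengths add for matrices that are independent given $u$.

Fix $\varepsilon\in(0,1/8]$ and put $x=(1+\varepsilon)/2$. Two players hold matrices $H_1,H_2$ of strength $x$, independent given $u$. Let $H=H_1+H_2$ and $G_p=H_p/\sqrt x$.

A *protocol* builds a public transcript, to which public random coins may be added at any time. It runs through a fixed sequence of phases of two kinds.

- In a *message phase*, a specified player $p$ appends a bit string of fixed length. The string is a possibly randomized function of $H_p$ and the transcript.
- A *measurement phase* has a fixed number of steps. In each step the transcript determines a symmetric matrix $\gamma$. The numbers $y_p=\langle\gamma,G_p\rangle_*+\xi_p$, for $p=1,2$, are then appended, with fresh independent $\xi_p\sim N(0,1)$. Within each phase, $\sum\gamma\otimes\gamma\preceq I$ must hold for every transcript.

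The protocol has *budget* $K$ if, for every transcript, the total number of message bits plus the sum of all $|\gamma|_*^2$ is at most $K$. Its output is a unit vector determined by the transcript.

### 3.2. Lower bound argument

The next theorem bounds the overlap with $u$ by a quantity that grows by a factor $1+O(\varepsilon)$ in each phase.

**Theorem 1** *Let $d$ exceed an absolute constant, and let $d^{7/4}\le K\le d^2$. The output $w$ of a protocol with $T$ phases and budget $K$ satisfies*

$$\mathbb E(w^\top u)^2\lesssim(T+1)^{3/2}e^{4\varepsilon T}\,(K/d^2)^{1/4}.\tag{2}$$

We add three remarks.

1. A measurement phase may contain any number of adaptive steps, and every step involves both players. It still counts as one phase.
2. The potential function is the Fisher information that the transcript carries about $u$. The underlying score is $d(I-uu^\top)Hu$, a multiple of the Riemannian gradient of the Rayleigh quotient.
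3. The proof cannot lose a constant factor per phase. It gives the factors $(1+\varepsilon)/(1-\varepsilon)$ for a message phase and $(1+\varepsilon)/(1-\varepsilon)^2$ for a measurement phase.

## 4. Application to Variance-Reduced Algorithms

An *$(S,P,Q)$-algorithm* has a state of $S\ge1$ bits, initially independent of the data. Depending on its state, it takes one of three actions.

- It makes a *pass*: it reads $a_1,\dots,a_n$ in order and updates its state after each row.
- It draws a *sample*: it receives $a_i$ for a fresh uniform index $i$, without $i$ itself, and updates its state.
- It halts and outputs a unit vector.

It makes at most $P$ passes and draws at most $Q$ samples. The update and output rules are arbitrary measurable randomized maps. They may depend on $n,d,\Delta$, on a free random seed, and on the position within a pass. A full gradient costs one pass, and a mini-batch of size $b$ costs $b$ samples. The model therefore includes finite-precision implementations of iRSRG and VR-PCA from a random start.

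We now describe the hard data. Assume that

$$d^{-1/10}\le\varepsilon\le\tfrac18,\qquad0<\Delta\le d^{-8},\qquad n\ge d^3/\Delta,\qquad \nu:=\frac n{d(d-1)}\in\mathbb N,\tag{3}$$

and put $\kappa=6\sqrt{2d}\,(d-1)\Delta/\varepsilon^2$. The first half of the data is built from $G_1$ and the second half from $G_2$. For each pair $j<k$, half $p$ contains $\nu$ rows of the form $(e_j\pm e_k)/\sqrt2$. The number of plus signs is the integer in $[0,\nu]$ nearest to

$$\tfrac\nu2\big(1+\kappa\sqrt d\,(G_p)_{jk}\big).$$

Let $v$ be the leading eigenvector of $H$. Below, $o(1)$ tends to zero as $d\to\infty$ for fixed $\delta$, uniformly in the other parameters.

**Proposition 2** *Fix $\delta\in(0,1/2]$ and assume (3).*

*1) With probability $1-o(1)$, the data satisfy $\lambda_1\le2/d$, $\Delta_1\ge\Delta$ and $\min_\pm\|u_1\pm v\|=o(1)$.*

*2) Suppose that $S\le d^{2-\delta}$ and $J:=\lfloor2P+2000\,d\Delta^2Q/\varepsilon^4\rfloor+1\le d^{\delta/4}$. Every $(S,P,Q)$-algorithm can be simulated by a protocol with $3J$ phases and budget $d^{2-\delta/2}$. The two laws of $(u,H_1,H_2,w)$ are within $o(1)$ in total variation.*

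Since $\operatorname{tr}A_n=1$, we always have $\lambda_1\ge1/d$. Call an algorithm *correct* if it achieves (1) with probability at least $1/2$ on every data set of $n$ unit vectors with $\lambda_1\le2/d$ and $\Delta_1\ge\Delta$.

**Theorem 3** *For every $\delta\in(0,1/2]$ there are $c\in(0,1/10]$ and $d_0$ such that the following holds. Let $d\ge d_0$, $0<\Delta\le d^{-8}$ and $S\le d^{2-\delta}$. Let $n\ge d^3/\Delta$ be a multiple of $d(d-1)$. Every correct $(S,P,Q)$-algorithm satisfies*

$$P+\frac{d\Delta^2}{\varepsilon^4}\,Q\ \ge\ \frac{c\log d}{\varepsilon}\qquad\text{for all }\varepsilon\in[d^{-c},1/8].\tag{4}$$

Choosing $\varepsilon$ in two ways gives the following bounds.

**Corollary 4** *Under the assumptions of Theorem 3, the following hold, with constants depending only on $\delta$.*

*1) If $P\le d^c$, then*

$$Q=\Omega\left(\frac{\log^4d}{(P+\log d)^3\,d\Delta^2}\right).\tag{5}$$

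*2) If $d^{-4c}\le nd\Delta^2\le8^{-4}$, then the number of row accesses satisfies*

$$nP+Q=\Omega\left(\frac{n^{3/4}\log d}{d^{1/4}\sqrt\Delta}\right).\tag{6}$$

*3) For no $a>0$ is there a family of correct algorithms with $S\le d^{2-\delta}$ and $nP+Q\le(n+\Delta^{-2+a})\,\mathrm{polylog}(n,d,1/\Delta)$ for all $n,d,\Delta$.*

We comment on these bounds.

1. With polylogarithmically many passes, (5) forces $\widetilde\Omega(\lambda_1/\Delta^2)$ samples. We may take $d$ to be an arbitrarily small power of $1/\Delta$. Thus the gap exponent 3 in the inner loop of iRSRG can be lowered to 2 at best.
2. Since $\lambda_1\asymp1/d$, both (5) and (6) match Garber et al. (2016) up to logarithmic factors. Their upper bound is stated in real arithmetic, and we do not analyze its rounding errors.
3. When $P$ is a power of $d$ within our range, (5) excludes the trade-off $P^4Q=\widetilde O(\lambda_1/\Delta^2)$. The saving obtained by Jin et al. (2025) is therefore unavailable to a small-memory algorithm that cannot revisit its samples.
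4. At the lower end of the range in part 2, an algorithm can make $d^c$ passes, sample each row about $d^c$ times, and still fail.

## 5. Conclusion

In the stated range, accelerated shift-and-invert gives the best possible trade-off between full passes and random samples in small memory, up to logarithmic factors. The proof does not cover visible or chosen indices, reshuffled passes, sampling in the middle of a pass, or a supplied warm start. The trade-off is also proved only up to a small power of $d$ passes. These extensions remain open.

## References

Z. Allen-Zhu and Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. *NeurIPS*, 2016.

Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sums optimization. *NeurIPS*, 2017.

Y. Arjevani, A. Daniely, S. Jegelka, and H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. Preprint, 2020.

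L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

Y.-L. Chen, Z. Xu, and P. Li. Noisy Riemannian gradient descent for eigenvalue computation with application to inexact stochastic recursive gradient algorithm. *ACML*, 2022.

R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*, 2024.

I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *Journal of Mathematical Physics*, 2002.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 2022.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli, and A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. *ICML*, 2016.

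S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

L. A. Pastur. On the spectrum of random matrices. *Theoretical and Mathematical Physics*, 1972.

E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332, 2024.

O. Shamir. A stochastic PCA and SVD algorithm with an exponential convergence rate. *ICML*, 2015.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

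D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

## Appendix A. Auxiliary Results

For a random vector or matrix $M$, let $\|M\|_{L^2}=(\mathbb E\|M\|_F^2)^{1/2}$. Put $P_\perp=I-uu^\top$ and $s(X)=P_\perp Xu$.

If $X$ has strength $y$, then given $u$ the vector $s(X)$ has law $N(0,\frac ydP_\perp)$. The likelihood of $u$ is proportional to $\exp(\frac d2u^\top Xu)$, and the spherical gradient of its logarithm is $d\,s(X)$.

For a smooth map $h$ from the sphere to $\mathbb R^d$, let $Dh$ be its Jacobian along the sphere, with $(Dh)u=0$. Direct differentiation gives $\|Ds(X)\|\le4\|X\|$. Suppose that $u$ has a smooth positive density whose logarithm has spherical gradient $d\,m(u)$. The divergence theorem on the sphere gives

$$\mathbb E\,h^\top(u-m)=\tfrac1d\,\mathbb E\big[\operatorname{tr}Dh+h^\top u\big].\tag{7}$$

The next lemma records standard facts about spiked matrices.

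**Lemma 5** *Let $Z$ be a GOE matrix independent of $u$, and let $d$ be large. With probability $1-e^{-\Omega(\sqrt d)}$, the following hold.*

*(a) $\|Z\|\le2+O(d^{-1/4})$, and $\lambda_{\max}(\lambda uu^\top+Z)\le2+O(d^{-1/4})$ for all $\lambda\in[0,1]$.*

*(b) If $\lambda=\sqrt{1+\varepsilon}$ with $d^{-1/10}\le\varepsilon\le1/8$, then $\lambda uu^\top+Z$ has eigengap at least $\varepsilon^2/5$. Its leading eigenvector $v$ satisfies $(v^\top u)^2\ge\varepsilon^2/6$.*

*Proof.* In a suitable orthonormal basis beginning with $u$, the matrix $Z$ is tridiagonal. Its diagonal entries have law $N(0,2/d)$, and its $j$th off-diagonal entry has law $\chi_{d-j}/\sqrt d$ (Dumitriu and Edelman, 2002). By Gaussian concentration, the following hold with the stated probability:

- all diagonal entries are $O(d^{-1/4})$;
- all off-diagonal entries are at most $1+O(d^{-1/4})$;
- the first $\lfloor\sqrt d\rfloor$ off-diagonal entries are within $O(d^{-1/4})$ of 1.

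Part (a) follows from $\lambda z_1^2+2\sum_j|z_jz_{j+1}|\le2\|z\|^2$ for $\lambda\le1$.

For (b), use the test vector with $z_j=\lambda^{-j}$ for $j\le\sqrt d$ and $z_j=0$ otherwise. It shows that the top eigenvalue is at least $\lambda+1/\lambda-O(d^{-1/4})$. Since $\lambda+1/\lambda-2\ge0.22\,\varepsilon^2$, this exceeds $\|Z\|+\varepsilon^2/5$. The second eigenvalue is at most $\|Z\|$ by interlacing. The first is at most $\lambda(v^\top u)^2+\|Z\|$, which gives the overlap bound. ∎

For $y\le9/16$, define the truncated resolvent

$$R_y(X)=\varphi\big((1+y)I-X\big),\qquad\varphi(z)=1/\max\{z,1/32\}.$$

We write $R(X)$ when $X$ has strength $y$. In particular, $R(0)=I$. Note that $x\le9/16$. The functions $\varphi$ and $\varphi^2$ are bounded and Lipschitz. Hence $R_y$ and $R_y^2$ are bounded in operator norm and Lipschitz in Frobenius norm, with absolute constants.

Since $(1-\sqrt y)^2\ge1/16$, the truncation is inactive on the event of Lemma 5. We also have

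$$((1+y)I-X)u=u-s(X)-(u^\top Xu-y)u,\qquad u^\top Xu-y\sim N(0,2y/d).$$

It follows that

$$\big\|R(X)(u-s(X))-u\big\|_{L^2}\lesssim d^{-1/2}.\tag{8}$$

The next lemma is a form of the deformed semicircle law (Pastur, 1972). We prove the version that we need.

**Lemma 6** *Let $X,X'$ be independent given $u$, with strengths $y,y'$ satisfying $y+y'\le9/16$. Then both*

$$\mathbb E[R(X+X')\mid u,X]-R(X)\quad\text{and}\quad\mathbb E[R(X+X')^2\mid u,X]-\frac{1-y}{1-y-y'}R(X)^2$$

*have $L^2$ norm $O(d^{3/8})$.*

*Proof.* Let $N=\sqrt y\,Z$ and $N'=\sqrt{y'}\,Z'$ be the noise parts of $X$ and $X'$. Removing a spike changes each resolvent, and its square, by $O(1)$ in Frobenius norm. It therefore suffices to prove both claims for $N,N'$.

Define $F(B)=\mathbb E\,R_{y+y'}(B+N')-R_y(B)$ for deterministic $B$, and put $M=F(X)$. Apply (7) given $(X,X')$, with $h=R(X+X')Mu$. Together with (8), this gives

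$$\mathbb E\,u^\top Mu=\tfrac1d\,\mathbb E\operatorname{tr}(R(X+X')M)+O(d^{-1/2}).$$

Applying (7) given $X$ alone gives the same identity with $R(X)$ in place of $R(X+X')$. Subtract the two identities and remove the spike of $X'$. Since $\|M\|_F\lesssim\sqrt d$, we obtain $\mathbb E\|F(X)\|_F^2\lesssim\sqrt d$. Hence

$$\|F(N)\|_{L^2}\lesssim d^{1/4},\tag{9}$$

which proves the first claim.

For $\vartheta\in[1/2,1]$, let $\Gamma(\vartheta)=\vartheta R_{\vartheta^2y}(\vartheta N)$. Define $\Gamma^+$ in the same way from $y+y'$ and $N+N'$. Applying (9) with strengths $\vartheta^2y$ and $\vartheta^2y'$ gives

$$\|\mathbb E[\Gamma^+(\vartheta)\mid N]-\Gamma(\vartheta)\|_{L^2}\lesssim d^{1/4}.$$

Outside an event of probability $e^{-\Omega(\sqrt d)}$, we have $\Gamma(\vartheta)=((\vartheta^{-1}+\vartheta y)I-N)^{-1}$ throughout the interval. There $\Gamma'(1)=(1-y)R_y(N)^2$ and $\|\Gamma''\|\lesssim1$. The analogous statements hold for $\Gamma^+$. Taking difference quotients with step $\tau$ gives

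$$\big\|(1-y-y')\,\mathbb E[R_{y+y'}(N+N')^2\mid N]-(1-y)R_y(N)^2\big\|_{L^2}\lesssim d^{1/4}/\tau+\tau\sqrt d.$$

Choose $\tau=d^{-1/8}$. ∎

## Appendix B. Proof of Theorem 1

### B.1. Setup

Put $s_p=s(H_p)$, $s=s_1+s_2$, and

$$\eta=\sqrt{T+1}\,(K/d^2)^{1/4}.$$

For random matrices, write $M\approx M'$ if $\|M-M'\|_{L^2}\lesssim\sqrt{K/d}$. The errors in Lemma 6 satisfy this bound because $K\ge d^{7/4}$.

We introduce an auxiliary observation $Y=(Y_1,Y_2)$, where $Y_p=ts_p+B_p(t)$ and $B_1,B_2$ are fresh independent Brownian motions in $\mathbb R^d$. The protocol does not see $Y$. The time $t$ is chosen below.

Let $\Pi$ be the transcript after some number of phases. *Fresh copies* for $\Pi$ are matrices

$$C_p=\tfrac12H_p+\tfrac{\sqrt x}2Z_p,\qquad p=1,2,$$

where $Z_1,Z_2$ are independent GOE matrices, independent of $(u,H_1,H_2,Y,\Pi)$. Given $u$, the four matrices $C_p$ and $H_p-C_p$ are independent, and each has strength $x/2$.

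The likelihood of a transcript is a function of $H_1$ times a function of $H_2$. This has two consequences.

- Given $(u,Y,\Pi)$, the pairs $(H_1,C_1)$ and $(H_2,C_2)$ are independent.
- A message from one player does not change the conditional law of the other player's matrix.

A *view* is a variable $V=(Y,V_0)$, where $V_0$ is generated from $(H_1,H_2)$ using independent randomness. We write $\mathbb E_V$ and $\operatorname{Cov}_V$ for conditioning on both $u$ and $V$.

We use the following fact about Gaussian observations (Eldan, 2020; El Alaoui and Montanari, 2022). If a random vector $z$ has all moments and $B$ is an independent Brownian motion, then

$$\int_0^\infty\mathbb E\|\operatorname{Cov}(z\mid tz+B(t))\|_F^2\,dt\le\mathbb E\|z\|^2.$$

Apply it to the stacked vector $z=(s_1,s_2)$, conditionally on $(u,V_0)$. Take $V_0$ to be $\Pi$, $(\Pi,C_1)$ or $(\Pi,C_2)$, at each of the $T+1$ phase boundaries. Since $\mathbb E\|z\|^2\le2$, there is one $t\in[\sqrt K,2\sqrt K]$ for which all these views satisfy

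$$\mathbb E\|\operatorname{Cov}_V(z)\|_F^2\le6(T+1)/\sqrt K.$$

Fix this $t$ and call these views *good*. We have $\sqrt{t/d}\lesssim\eta$, and for every good view

$$\sqrt{K/d}\,\big(\|\operatorname{Cov}_V(z)\|_{L^2}+d^{-1/2}\big)\lesssim\eta.\tag{10}$$

### B.2. Three lemmas

The first lemma says that the transcript has little effect on the conditional mean of a resolvent.

**Lemma 7** *Let $C_1,C_2$ be fresh copies for $\Pi$. Let $F$ be a matrix-valued function of $(H_1,H_2,C_1,C_2)$ that is $O(1)$-Lipschitz in Frobenius norm. If $\Xi$ is empty or is one of the two copies, then*

$$\mathbb E[F\mid u,\Xi,Y,\Pi]\approx\mathbb E[F\mid u,\Xi].$$

*Proof.* Condition on $(u,\Xi)$. Then $G=(G_1,G_2)$ has a Gaussian law $N(m_0,\Sigma_0)$ with $\Sigma_0\preceq I$. The observation $Y/\sqrt t$ consists of linear measurements of $G$ with unit noise. Their squared norms sum to at most $2t\le2K$.

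Let $\widetilde{\mathbb P}$ be the law of the experiment in which every message is replaced by uniform random bits. Then $d\mathbb P/d\widetilde{\mathbb P}\le2^K$. Under $\widetilde{\mathbb P}$, the posterior of $G$ is $N(m,\Sigma)$, where $\Sigma^{-1}=\Sigma_0^{-1}+\Lambda$, $\Lambda\succeq0$ and $\operatorname{tr}\Lambda\le4K$. Thus $\Gamma=\Sigma_0-\Sigma$ satisfies $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le4K$.

Under $\widetilde{\mathbb P}$, the posterior mean has centered conditionally Gaussian increments whose covariances sum to $\Gamma$. For every fixed $a$, therefore,

$$\widetilde{\mathbb E}\exp\big(\langle a,m-m_0\rangle_*-\tfrac12\langle a,\Gamma a\rangle_*\big)=1.$$

Integrate over a standard Gaussian $a$, and use $\det(I+\Gamma)\le e^{4K}$ and $(I+\Gamma)^{-1}\succeq I/2$. This gives $\widetilde{\mathbb E}\exp(|m-m_0|_*^2/4)\le e^{2K}$. A change of measure and Jensen's inequality give $\mathbb E|m-m_0|_*^2\le12K$.

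By the chain rule, the expected relative entropy of the true posterior with respect to $N(m,\Sigma)$ is at most $K\log2$. Talagrand's (1996) inequality states that $W_2^2\le2\,\mathrm{KL}$ when the reference measure is a Gaussian with covariance at most $I$. Also, adding an independent $N(0,\Gamma)$ vector shows that

$$W_2^2\big(N(m,\Sigma),N(m_0,\Sigma_0)\big)\le|m-m_0|_*^2+\operatorname{tr}\Gamma.$$

The true posterior therefore has expected squared Wasserstein distance $O(K)$ from $N(m_0,\Sigma_0)$.

Finally, average $F$ over the noise of the copies not included in $\Xi$. The resulting function of $G$ is $O(d^{-1/2})$-Lipschitz from $|\cdot|_*$ to $\|\cdot\|_F$. The claim follows. ∎

The second lemma compares the information in two views, each weighted by a resolvent that the view determines.

**Lemma 8** *Let $V$ be a good view contained in a view $V'$. Let $X$ and $X'$ have strengths at most $x$ and be determined by $V$ and $V'$, respectively. Put*

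$$r=R(X)(\mathbb E_Vs-s(X)),\qquad r'=R(X')(\mathbb E_{V'}s-s(X')).$$

*If $\mathbb E_VR(X')\approx R(X)$, then $\mathbb E\|r\|^2\le\mathbb E\|r'\|^2+O(\eta)$.*

*Proof.* The joint density of the variables depends on $u$ only through $e^L$, where

$$L=\tfrac d2u^\top Hu-\sum_p\frac{\|Y_p-ts_p\|^2}{2t}.$$

The spherical gradient of $L$ is $d(s+\zeta)$, with $\zeta=\frac1d\sum_p(Ds_p)^\top B_p(t)$. Thus $\|\zeta\|_{L^2}\lesssim\sqrt{t/d}\lesssim\eta$.

Gaussian tails permit differentiation under the integral over $(H_1,H_2)$. The posterior log-density of $u$ given $V$ therefore has gradient $d\,\mathbb E_V(s+\zeta)$, and

$$D\,\mathbb E_Vs=\mathbb E_VDs+d\operatorname{Cov}_V(s,s+\zeta).\tag{11}$$

Let $k$ be a function of $(u,V)$, smooth in $u$, with $\|k\|_{L^2}\lesssim1$ and integrable Jacobian. Apply (7) given $V$ with $h=R(X)k$, and use (8). This yields

$$\mathbb E\,k^\top(u-r)=\tfrac1d\,\mathbb E\operatorname{tr}(R(X)Dk)+O(\eta).\tag{12}$$

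The same identity holds for $V',X',r'$. Take $k=r$ in both and subtract:

$$\mathbb E\|r\|^2-\mathbb E\,r^\top r'=\mathbb E\operatorname{tr}\big[(R(X')-R(X))\,Dr/d\big]+O(\eta).$$

By (11),

$$Dr/d=R(X)\Big[\tfrac1d(\mathbb E_VDs-Ds(X))+\operatorname{Cov}_V(s)+\operatorname{Cov}_V(s,\zeta)\Big].$$

The last term has expected nuclear norm $O(\eta)$. The first two are determined by $(u,V)$, so against them we may replace $R(X')$ by $\mathbb E_VR(X')$. The first has $L^2$ norm $O(d^{-1/2})$. Their contribution is then $O(\eta)$ by Cauchy–Schwarz and (10). Finish with $2r^\top r'\le\|r\|^2+\|r'\|^2$. ∎

The third lemma lets us remove these weights.

**Lemma 9** *Let $V$ be a good view. Let $X=H_p$, or let $X=H_p-C_p$ with $C_p$ included in $V$. Let $M$ be a bounded symmetric random matrix that is independent of $X$ both given $u$ and given $(u,V)$. If $\mathbb E_VM\approx0$, then $a=\mathbb E_Vs(X)$ satisfies $|\mathbb E\,a^\top Ma|\lesssim\eta$.*

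*Proof.* Let $y$ be the strength of $X$. Compute $\mathbb E\,s(X)^\top Ms(X)$ using each of the two independence assumptions. Equating the results gives

$$\mathbb E\,a^\top Ma=\mathbb E\operatorname{tr}\Big[(\mathbb E_VM)\big(\tfrac ydP_\perp-\operatorname{Cov}_V(s_p)\big)\Big].$$

Apply Cauchy–Schwarz and (10). ∎

We also use an exact orthogonality relation. Suppose that $X,X'$ are independent given $(u,V)$, that $V$ determines $M$, and that $X$ is independent of $(X',M)$ given $u$. Since $s(X)$ is centered given $u$,

$$\mathbb E\,(\mathbb E_Vs(X))^\top M\,\mathbb E_Vs(X')=\mathbb E\,s(X)^\top Ms(X')=0.\tag{13}$$

### B.3. Message phases

For a transcript $\Pi$, define

$$b_p=\mathbb E[s_p\mid u,Y,\Pi],\qquad\alpha_p=\mathbb E\|b_p\|^2,\qquad\Phi(\Pi)=\mathbb E\|b_1+b_2\|^2.$$

By (13), $\Phi(\Pi)=\alpha_1+\alpha_2$.

Let $V=(Y,\Pi)$. Lemma 6 with $y=0$ and Lemma 7 give

$$\mathbb E_VR(H_1)\approx I,\qquad\mathbb E_VR(H_1)^2\approx\frac I{1-x},\qquad\mathbb E_VR(C_1)^2\approx\frac I{1-x/2}.$$

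Lemma 9 with $X=H_2$ then gives

$$\mathbb E\|R(H_1)b_2\|^2=\frac{\alpha_2}{1-x}+O(\eta),\qquad\mathbb E\|R(C_1)b_2\|^2=\frac{\alpha_2}{1-x/2}+O(\eta).\tag{14}$$

Apply Lemma 8 with $V'=(Y,\Pi,H_1)$, $X=0$ and $X'=H_1$. Here $r=b_1+b_2$ and $r'=R(H_1)b_2$. By (14) and symmetry, at every phase boundary,

$$\Phi(\Pi)\le\frac{\alpha_p}{1-x}+O(\eta),\qquad p=1,2.\tag{15}$$

Suppose that player 1 extends $\Pi$ to $\Pi'$. This leaves $\alpha_2$ unchanged. Inequality (15) for $\Pi$ and $p=1$ gives $\alpha_2\le x\Phi(\Pi)+O(\eta)$. Inequality (15) for $\Pi'$ and $p=2$ now gives

$$\Phi(\Pi')\le\frac{1+\varepsilon}{1-\varepsilon}\,\Phi(\Pi)+O(\eta).\tag{16}$$

The same bound holds for a message from player 2.

### B.4. Measurement phases

Suppose that a measurement phase extends $\Pi$ to $\Pi'$. Let $\gamma_i$ and $y_{p,i}$ be its directions and outcomes, and put $\Lambda=\sum_i\gamma_i\otimes\gamma_i\preceq I$.

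**Completing the measurements.** Take fresh GOE matrices $Z'_p$, and set

$$y'_p=(I-\Lambda)^{1/2}G_p+Z'_p,\qquad U_p=\sum_iy_{p,i}\gamma_i+(I-\Lambda)^{1/2}y'_p.$$

Then

$$U_p-G_p=\sum_i\xi_{p,i}\gamma_i+(I-\Lambda)^{1/2}Z'_p.$$

Given $(u,H_1,H_2,Y,\Pi)$, the pair $(U_1-G_1,U_2-G_2)$ is a sum of centered conditionally Gaussian increments whose covariances add up to the identity. The exponential martingale shows that this pair is standard Gaussian. Hence $C_p=\frac{\sqrt x}2U_p$ are fresh copies for $\Pi$. Put $C=C_1+C_2$, which has strength $x$.

As a function of $(G_1,G_2)$, the likelihood of all the new observations, including the $y'_p$, is proportional to

$$\prod_p\exp\big(\langle U_p,G_p\rangle_*-\tfrac12|G_p|_*^2\big).$$

The views $(Y,\Pi',C_1,C_2)$ and $(Y,\Pi,C_1,C_2)$ therefore give the same posterior for $(u,H_1,H_2)$. By conditional independence of the players,

$$\mathbb E[s\mid u,Y,\Pi',C_1,C_2]-s(C)=q_1+q_2,\qquad q_p:=\mathbb E[s(H_p-C_p)\mid u,Y,\Pi,C_p].$$

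**Discarding the copies.** The matrices $C_p^\circ=\frac12H_p+\frac{\sqrt x}2Z'_p$ are fresh copies for $\Pi'$. Since $(1-\sqrt{1-\lambda})^2\le\lambda$ on $[0,1]$,

$$\mathbb E|U_p-G_p-Z'_p|_*^2\le2\,\mathbb E\operatorname{tr}\Lambda\le2K.$$

Thus $R(C)\approx R(C_1^\circ+C_2^\circ)$. Lemmas 6 and 7 give $\mathbb E[R(C)\mid u,Y,\Pi']\approx I$.

Apply Lemma 8 to the views $(Y,\Pi')$ and $(Y,\Pi',C_1,C_2)$, with $X=0$ and $X'=C$. The cross term vanishes by (13), used with the view $(Y,\Pi,C_1,C_2)$. We obtain

$$\Phi(\Pi')\le\mathbb E\|R(C)q_1\|^2+\mathbb E\|R(C)q_2\|^2+O(\eta).\tag{17}$$

**Bounding the two terms.** Let $V=(Y,\Pi,C_1)$ and $\omega=(1-x/2)/(1-x)$. Lemmas 6 and 7 give

$$\mathbb E_VR(C)^2\approx\omega R(C_1)^2,\qquad\mathbb E_VR(H_1)\approx R(C_1).$$

Lemma 9, with $X=H_1-C_1$ and $M=R(C)^2-\omega R(C_1)^2$, gives

$$\mathbb E\|R(C)q_1\|^2=\omega\,\mathbb E\|R(C_1)q_1\|^2+O(\eta).$$

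Next apply Lemma 8 with $V'=(V,H_1)$, $X=C_1$ and $X'=H_1$. Here $r=R(C_1)(q_1+b_2)$ and $r'=R(H_1)b_2$. Using (13) again,

$$\mathbb E\|R(C_1)q_1\|^2+\mathbb E\|R(C_1)b_2\|^2\le\mathbb E\|R(H_1)b_2\|^2+O(\eta).$$

Together with (14), these bounds give

$$\mathbb E\|R(C)q_1\|^2\le\omega\Big(\frac1{1-x}-\frac1{1-x/2}\Big)\alpha_2+O(\eta)=\frac{x\,\alpha_2}{2(1-x)^2}+O(\eta).$$

The symmetric bound holds for $q_2$. Substituting in (17),

$$\Phi(\Pi')\le\frac{1+\varepsilon}{(1-\varepsilon)^2}\,\Phi(\Pi)+O(\eta).\tag{18}$$

### B.5. Completion of the proof

For the empty transcript, Gaussian conditioning gives $\alpha_p\le t/d$, so $\Phi\lesssim\eta$. Both factors in (16) and (18) are at most $1+4\varepsilon$. The final transcript therefore has $\Phi\lesssim(T+1)e^{4\varepsilon T}\eta$.

Apply (12) to the final view, with $X=0$ and $k=(w^\top u)w$. Since $0\le\operatorname{tr}Dk\le1$,

$$\mathbb E(w^\top u)^2\le\mathbb E\big[(w^\top u)(w^\top r)\big]+O(\eta)\le\tfrac12\mathbb E(w^\top u)^2+\tfrac12\Phi+O(\eta).$$

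This proves (2). ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Proposition 2

For large $d$, assumption (3) gives $\kappa\le d^{-6}$ and $\kappa\nu\ge d^2$. Let $m=\binom d2$. We identify $\mathbb R^m$ with the symmetric matrices of zero diagonal, using the orthonormal coordinates $\sqrt d\,X_{jk}$ for $j<k$.

Let $\widehat\beta_{jk}$ be the mean sign among the rows of pair $(j,k)$, and let

$$\beta_{jk}=\tfrac12\kappa\sqrt d\,(G_1+G_2)_{jk}.$$

With probability $1-o(1)$, all off-diagonal entries of $G_1$ and $G_2$ lie in $[-1,1]$. On this event,

$$\|\beta\|_\infty\le\kappa\sqrt d,\qquad\|\widehat\beta-\beta\|_\infty\le1/\nu\le\kappa/d^2.\tag{19}$$

**Part 1.** The diagonal entries of $A_n$ equal $1/d$, and its $(j,k)$ entry is $\widehat\beta_{jk}/(2m)$. Let $W=H/\sqrt{1+\varepsilon}$, which has the form in Lemma 5(b). By the choice of $\kappa$,

$$A_n=\frac Id+\frac{6\Delta}{\varepsilon^2}(W+E),$$

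where $E$ accounts for rounding and for removing the diagonal of $W$. With probability $1-o(1)$ we have $\max_j|W_{jj}|\le d^{-1/4}$, and then (19) gives $\|E\|=O(d^{-1/4})=o(\varepsilon^2)$. Part 1 follows from Lemma 5, Weyl's inequality and the Davis–Kahan theorem.

**Part 2: a fixed schedule.** Put

$$N=d^8,\qquad b=\Big\lfloor\frac m{2\pi\kappa^2N}\Big\rfloor.$$

Then $b\ge d^4\ge Sm$ and $Nb\ge\varepsilon^4/(2000\,d\Delta^2)$.

Run the algorithm in cycles. A cycle first performs one pass if the state requests it. It then offers $Nb$ samples, which the algorithm consumes for as long as it requests samples. A cycle that neither performs a pass nor consumes all its samples is the last cycle or is followed by a pass. Hence $J$ cycles suffice.

A pass is simulated by two messages: the state after the first half of the rows and the state after the second half. If no pass is requested, both messages repeat the current state. Divide the samples of a cycle into $N$ *windows* of length $b$. We simulate each window by one measurement step.

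**One window.** Fix the state at the start of a window, and let $M$ be the state at its end. Let $\mathbb E_0$ refer to samples with uniform pairs and fair signs, and let $\pi_0$ be the resulting law of $M$. Let $z\in\mathbb R^m$ record the sum of the sampled signs for each pair, and put $g_M=\mathbb E_0[z\mid M]$. Then

$$\mathbb E_0g_M=0,\qquad\mathbb E_0\,g_Mg_M^\top\preceq\frac bmI,\qquad\mathbb E_0\|g_M\|^4\le3b^2,\qquad\mathbb E_0\|g_M\|^2\lesssim\frac{bS}m.\tag{20}$$

The first three statements follow from the same statements for $z$ and Jensen's inequality. For the fourth we argue as Barnes et al. (2020). For a unit vector $a$ and $0<\lambda\le1$, we have $\mathbb E_0e^{\lambda a^\top z}\le e^{b\lambda^2/m}$. Condition on a value of $M$, take $a$ in the direction of $g_M$, and set $\lambda=\sqrt{Sm/b}$. Jensen's inequality gives

$$\|g_M\|\le\sqrt{\frac b{mS}}\Big(S+\log\frac1{\pi_0(M)}\Big).$$

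Since $M$ takes at most $2^S$ values, $\mathbb E_0\log^2(1/\pi_0(M))\lesssim S^2$. This proves (20).

The protocol uses public coins to draw two independent states $M,M'$ from $\pi_0$. It measures in direction $\gamma=\sqrt\pi\,\kappa\,g_M$. It adopts $M$ if $y_1+y_2>0$, and otherwise adopts $M'$. Writing $\Psi$ for the standard normal distribution function, the probability of adopting $M$ is

$$\Psi(\sqrt{2\pi}\,g_M^\top\beta)=\tfrac12+g_M^\top\beta+\rho'_M,\qquad|\rho'_M|\lesssim|g_M^\top\beta|^3.$$

The simulated law of the next state is therefore

$$\pi_{\rm sim}(M)=\pi_0(M)\big(1+g_M^\top\beta+\rho'_M-\mathbb E_0\rho'_M\big).$$

Condition on matrices satisfying (19), and put $h=b\kappa^2d\le d^3/N$. Jensen's and Khintchine's inequalities give $\mathbb E_0(\rho'_M)^2\lesssim h^3$. The second draw $M'$ is adopted with probability $\frac12-\mathbb E_0\rho'_M\ge\frac14$, so $\pi_{\rm sim}\ge\pi_0/4$.

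The true samples have density $\prod_{i\le b}(1+\sigma_i\widehat\beta_{\ell_i})$ relative to the fair ones, where $\ell_i$ and $\sigma_i$ are the pair and sign of sample $i$. The terms in the expansion of this product are orthogonal under $\mathbb E_0$. Thus, with $\chi=\|\widehat\beta\|^2/m$,

$$\pi_{\rm true}(M)=\pi_0(M)\big(1+g_M^\top\widehat\beta+\rho_M\big),\qquad\mathbb E_0\rho_M^2\le(1+\chi)^b-1-b\chi\lesssim h^2.$$

Bounding relative entropy by the chi-square divergence gives

$$\mathrm{KL}(\pi_{\rm true}\|\pi_{\rm sim})\lesssim h^2+b\|\widehat\beta-\beta\|_\infty^2\lesssim\frac{d^6}{N^2}+\frac1{Nd^2}.$$

This bound holds for every starting state. Over all $JN$ windows, the relative entropy is $O(J/d^2)=o(1)$. Pinsker's inequality gives the claimed total variation bound.

**The budget.** Let $K=d^{2-\delta/2}$. The messages use $2JS\le K/2$ bits. By (20), the expected sum of all $|\gamma|_*^2$ is $O(JS)$. That sum exceeds $K/2$ with probability $O(d^{-\delta/4})$.

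Within one phase, the conditional means of the operators $\gamma\otimes\gamma$ sum to at most $N\pi\kappa^2(b/m)I\preceq I/2$. The sum of their martingale differences has expected squared Hilbert–Schmidt norm at most $3N\pi^2\kappa^4b^2=O(d^{-4})$. Hence $\sum\gamma\otimes\gamma\preceq I$ holds in every phase, except with probability $O(J/d^4)$.

Replace $\gamma$ by zero whenever it would violate either constraint. The resulting protocol satisfies both constraints for every transcript, and it differs from the simulation with probability $o(1)$. ∎

### C.2. Proof of Theorem 3

Put $c_1=\delta/400$ and let $d^{-c_1}\le\varepsilon\le1/8$. Suppose that the number $J$ in Proposition 2 is at most $c_1\log d/\varepsilon$. Then the proposition applies for large $d$. By Theorem 1, the simulating protocol satisfies

$$\mathbb E(w^\top u)^2\lesssim d^{2c_1}\,d^{12c_1}\,d^{-\delta/8}=d^{-36c_1}.$$

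Given $(H_1,H_2)$, the vectors $w$ and $u$ are independent, and $u$ has density proportional to $\exp(\frac d2u^\top Hu)$. This density is invariant under sign changes in an eigenbasis of $H$. The matrix $\mathbb E[uu^\top\mid H_1,H_2]$ is therefore diagonal in that basis, and

$$\mathbb E(w^\top u)^2\ge\mathbb E\big[(w^\top v)^2(u^\top v)^2\big].$$

By Lemma 5(b),

$$\mathbb E(w^\top v)^2\le6\varepsilon^{-2}\,\mathbb E(w^\top u)^2+o(1)=o(1).$$

Proposition 2 now shows that the algorithm achieves (1) with probability $o(1)$, although the data satisfy $\lambda_1\le2/d$ and $\Delta_1\ge\Delta$ with probability $1-o(1)$. The algorithm is therefore not correct.

Every correct algorithm thus has $J>c_1\log d/\varepsilon$. This gives (4) with $c=c_1/4000$ for large $d$. ∎

### C.3. Proof of Corollary 4

For part 1, take $\varepsilon=\min\{1/8,\ c\log d/(2P)\}$, with $\varepsilon=1/8$ if $P=0$. This is at least $d^{-c}$ for large $d$. Inequality (4) gives $Q\ge c\,\varepsilon^3\log d/(2d\Delta^2)$. Since $\varepsilon=\Omega(\log d/(P+\log d))$, we obtain (5).

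For part 2, take $\varepsilon=(nd\Delta^2)^{1/4}$ and multiply (4) by $n$.

For part 3, let $\Delta=d^{-k}$ with $k=\max\{8,2/a\}$. Let $n$ be the least multiple of $d(d-1)$ with $nd\Delta^2\ge d^{-4c}$. For large $d$ we have $n\ge d^3/\Delta$ and $n\ge\Delta^{-2+a}$, and both $n$ and $1/\Delta$ are polynomial in $d$. The proposed rate is then $n\,\mathrm{polylog}(d)$, whereas part 2 gives $nP+Q=\Omega(nd^c\log d)$. ∎
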